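\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ct}{\tilde{\mathcal{C}}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\dd}{\bm{d}}
\newcommand{\oo}{\bm{o}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\title{Convergence and Stalling of Safety Filters\\ Built from Dynamic Safety Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
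\maketitle

\begin{abstract}
This paper studies how far the safety guarantee of filters built from dynamic safety margins (DSMs) can be strengthened to a convergence guarantee. An exact answer is given for single-input linear systems with state constraints and no input bounds, when the DSM comes from a quadratic Lyapunov function of the linear nominal controller and the target is joined to the initial reference by strictly admissible equilibria. The filter converges for all such constraints and all tunings if and only if one scalar transfer function has no zero on the imaginary axis. Strict Lyapunov functions always pass this test, whereas energy functions can fail it. For an overhead crane with a long cable and an energy-based DSM, the filter is proved to stall from an open set of initial conditions under every tuning, although the explicit reference governor converges. Two further examples show that convergence can also be lost by adding input bounds or a second input.
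\end{abstract}

\section{Introduction}
A constrained controller is expected to keep the system safe and to bring it to its target. The explicit reference governor (ERG) does both by moving the reference of a prestabilized system at a rate set by a dynamic safety margin (DSM) \cite{erg}. Freire and Nicotra \cite{fn} showed that a DSM is also a control barrier function (CBF) \cite{ames} on the state-reference space. Their DSM-CBF filter adjusts the input and a virtual reference in one quadratic program. It is always feasible, and in their simulations it is faster than the ERG.

Convergence is not among the guarantees in \cite{fn}, and the effect of the Lyapunov function on the closed loop is left there as future work. We show that the two questions are linked. For safety, it is immaterial whether the Lyapunov function decreases strictly. For convergence, it can be decisive.

\subsection{Related Works}
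The DSM-CBF construction has been extended to underactuated Euler--Lagrange systems \cite{el}, trajectory-based margins \cite{backup}, and systems with disturbances \cite{robust}. These works address feasibility and invariance. In \cite{nakano}, the authors impose a CBF condition on the reference dynamics and leave the input to the prestabilizing controller. We know of no convergence theorem or counterexample for the joint input-reference filter of \cite{fn}.

More is known about filters without a virtual reference. In \cite{reis}, the authors show that CBF-based programs can create stable undesired equilibria. In \cite{mestres}, such equilibria are characterized, and limit cycles and unbounded trajectories are exhibited. In \cite{mousavi}, linear systems with several affine constraints are analyzed as piecewise affine systems, and Lyapunov conditions sufficient for global stability are derived. The closed loop considered here is not piecewise affine, and our condition involves neither the constraints nor the tuning.

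Closest in technique are \cite{cortez,califano}, which give conditions under which a filter preserves the Lyapunov or storage function of the nominal loop. The case $q=0$ of Theorem~\ref{thm:lyap} is an instance of that idea. When $q>0$, the correction made by the filter can inject energy into the nominal Lyapunov function, and a different argument is needed.

\subsection{Contributions}
The first two results concern single-input linear systems without input bounds, with a DSM built from a quadratic Lyapunov function of the nominal controller (Assumptions~\ref{ass:plant} and~\ref{ass:con}).
\begin{itemize}
\item We find an explicit function of the state and the virtual reference that never increases under the unmodified filter, for any number of constraints and any tuning.
\item We prove that convergence holds for all state constraints and all tunings exactly when a scalar transfer function has no imaginary zero. The constraint sets may be nonconvex, and the one used for necessity is.
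\item We prove that the nonlinear crane design of \cite{fn}, with three parameter values changed, stalls from an open set of initial conditions for every weight, class $\mathcal K$ function and navigation field.
\item We show by example that the convergence theorem extends neither to bounded inputs nor to two inputs.
\end{itemize}

Section~\ref{sec:pre} recalls the filter and fixes the setting. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:stall} proves the converse. Section~\ref{sec:sum} states the resulting criterion, Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:end} lists open questions.

\subsection{Notation}
Vectors are bold, $[\x;\bm y]$ is a stacked column, and $\jj$ is the imaginary unit. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. The Euclidean norm is $|\cdot|$. For the matrix $P\succ0$ introduced below, $\ip{\x,\bm y}=\x^\top P\bm y$ and $\|\x\|^2=\ip{\x,\x}$. Vector inequalities are componentwise.

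\section{Preliminaries}\label{sec:pre}
This section describes the filter of \cite{fn} for a scalar reference, and then the class of systems for which we characterize convergence.

\subsection{The DSM-CBF Policy}
Consider $\dot\x=f(\x)+g(\x)\bm u$ with $\x\in\sX$ and $\bm u\in\sU$, where $\sU$ is closed and convex. Let $\pi(\x,v)$ asymptotically stabilize the equilibrium $\bar x(v)$, $v\in\R$, and let $V(\x,v)$ be a Lyapunov function that is nonincreasing under $\pi$ for constant $v$. A Lyapunov-based DSM has the channels
\begin{equation}
\Delta_i(\x,v)=\Gamma_i(v)-V(\x,v),\qquad i=1,\dots,n_c,
\end{equation}
with continuously differentiable thresholds $\Gamma_i$. The set $\Ct=\{\Delta\ge0\}$ is compact. At each of its points, $\x\in\sX$, $\pi(\x,v)\in\sU$, and $\x$ is in the region of attraction of $\bar x(v)$ \cite[Theorem 7]{fn}.

Fix a target $r$ with $\Gamma_i(r)>0$ for all $i$, and let $\sI$ be the connected component of $\{v\mid\min_i\Gamma_i(v)>0\}$ that contains $r$. It is a bounded open interval. A \emph{tuning} consists of a weight $\eta>0$, a function $\alpha\in\mathcal K$, and a continuous navigation field $\rho$ with $\rho(v)(r-v)>0$ for $v\ne r$. Given a continuous nominal controller $\kappa$, the \emph{DSM-CBF policy} selects $\bm u$ and $\dot v=w$ by solving
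\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{\bm u\in\sU,\;w\in\R}\ &|\bm u-\kappa(\x)|^2+\eta\big(w-\rho(v)\big)^2\\
\text{s.t. }\ &\dot\Delta_i+\alpha(\Delta_i)\ge0,\quad i=1,\dots,n_c.
\end{aligned}
\end{equation}
The pair $(\pi(\x,v),0)$ is feasible at every point of $\Ct$ \cite[Corollary 3]{fn}. A \emph{solution} is a locally absolutely continuous curve $(\x,v):[0,\infty)\to\Ct$ that obeys the closed-loop equations almost everywhere. We do not assume that the policy is Lipschitz or that solutions are unique.

\begin{lemma}\label{lem:exist}
The policy is continuous at each point of $\Ct$ where some $(\bm u,w)\in\sU\times\R$ satisfies all barrier inequalities in \eqref{eq:qp} strictly. If $\alpha$ is locally Lipschitz, a solution exists from every initial condition with $\Delta>0$.
\end{lemma}
\begin{proof}
Comparison with $(\pi,0)$ shows that the minimizers are bounded on $\Ct$. Along a sequence tending to the given point, any limit of minimizers is feasible and costs no more than any strictly feasible pair. Such pairs are dense in the feasible set, so the limit is the unique minimizer.

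Where $\Delta>0$, the pair $(\pi,0)$ is strictly feasible, so Peano's theorem applies. The inequality $\dot\Delta_i\ge-\alpha(\Delta_i)$ keeps $\Delta_i$ away from zero on bounded time intervals. Since $\Ct$ is compact, the trajectory extends to $[0,\infty)$.
\end{proof}

\begin{remark}\label{rem:erg}
The ERG uses $\bm u=\pi(\x,v)$ and $\dot v=\rho(v)\min_i\Delta_i$. It converges from every point of $\Ct$ with $v\in\sI$; compare \cite{erg}. Indeed, $v$ moves monotonically toward $r$ and has a limit $v_\infty\in\sI$. The limit set of $\x$ is compact, invariant under $\pi(\cdot,v_\infty)$, and inside the region of attraction, so it equals $\{\bar x(v_\infty)\}$. Then $\min_i\Delta_i$ has a positive limit, which forces $v_\infty=r$.
\end{remark}

\subsection{Single-Input Linear Systems}
\begin{assumption}\label{ass:plant}
The system is $\dot\x=A\x+\bb u$ with $\x\in\R^n$, $\bb\ne0$ and $\sU=\R$. The controllers are $\pi(\x,v)=K\x+v$ and $\kappa(\x)=\pi(\x,r)$, where $A_\pi=A+\bb K$ is Hurwitz. With $\bxi=-A_\pi^{-1}\bb$, so that $\bar x(v)=\bxi v$, the Lyapunov function is $V(\x,v)=\frac12\|\x-\bxi v\|^2$, where
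\[
P\succ0,\qquad Q\triangleq-\tfrac12(A_\pi^\top P+PA_\pi)\succeq0.
\]
\end{assumption}
\smallskip
Rescaling $v$ or $P$ only changes the tuning, so we take $\|\bxi\|=1$. The thresholds are the safety threshold values of \cite{fn}.

\begin{assumption}\label{ass:con}
The set $\sX=\R^n\setminus\bigcup_{i=1}^{n_c}\sO_i$ is compact, each $\sO_i$ is open and nonempty, and the thresholds
\[
\Gamma_i(v)=\inf_{\x\in\sO_i}V(\x,v)-\inf_{\x\notin\sO_i}V(\x,v)
\]
are continuously differentiable.
\end{assumption}
\smallskip
Every polytope qualifies, because a half-space has the threshold $\frac12\delta|\delta|$ with $\delta$ affine in $v$. In general,
\begin{equation}\label{eq:touch}
\Gamma_i(v)\le V(\oo,v)\quad\text{for all }\oo\in\operatorname{closure}(\sO_i),\ v\in\R,
\end{equation}
and equality holds for some $\oo$ whenever $\Gamma_i(v)\ge0$.

Our results are stated in terms of
\begin{equation}\label{eq:H}
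H(s)\triangleq\bxi^\top P(sI-A_\pi)^{-1}\bb,\qquad q\triangleq\bxi^\top Q\bxi=\ip{\bxi,\bb}.
\end{equation}
The scalar $\chi\triangleq\ip{\bxi,\x}$ is the reference that minimizes $V(\x,\cdot)$, and $H$ is the transfer function from $v$ to $\chi$ under $\pi$. Note that $H(0)=1$ and $q\ge0$.

\section{Convergence of the DSM-CBF Policy}\label{sec:conv}
This section constructs a function that is nonincreasing under the policy and uses it to prove convergence. Assumptions~\ref{ass:plant} and~\ref{ass:con} hold throughout.

\subsection{A Dissipation Identity}
Introduce the variables
\begin{gather*}
\e=\x-\bxi v,\qquad y=r-v,\qquad \sigma=u-\pi(\x,v),\\
a=\ip{\bb,\e},\qquad D=\e^\top Q\e,\qquad p=\bxi^\top Q\e,
\end{gather*}
and $c_i=\Gamma_i'(v)+\ip{\bxi,\e}$. Then $u-\kappa=\sigma-y$ and
\begin{equation}\label{eq:dyn}
\dot\x=A_\pi\e+\bb\sigma,\qquad \dot\Delta_i=D-a\sigma+c_iw.
\end{equation}
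Since $\ip{\bxi,A_\pi\e}=-2p-\ip{A_\pi\bxi,\e}=a-2p$, we also have
\begin{equation}\label{eq:chi}
\dot\chi=a-2p+q\sigma.
\end{equation}
The constraints of \eqref{eq:qp} are affine. Hence a feasible pair is optimal if and only if there are multipliers $\lambda_i\ge0$, with sum $\lambda$, such that
\begin{subequations}\label{eq:kkt}
\begin{gather}
y-\sigma=\lambda a,\qquad \eta(w-\rho)=\textstyle\sum_i\lambda_ic_i,\label{eq:kkt1}\\
\lambda_i\big(D-a\sigma+c_iw+\alpha(\Delta_i)\big)=0.\label{eq:kkt2}
\end{gather}
\end{subequations}
For the optimal pair, define
\[
T=y\sigma+\eta\rho w,\qquad E=\eta w^2+\textstyle\sum_i\lambda_i\alpha(\Delta_i).
\]
By \eqref{eq:kkt}, $\sigma(y-\sigma)+\eta w(\rho-w)=\lambda D+\sum_i\lambda_i\alpha(\Delta_i)$, which can be written as
\begin{equation}\label{eq:T}
T=\sigma^2+\lambda D+E\ \ge\ \sigma^2+\eta w^2.
\end{equation}

The correction $u-\kappa$ contributes $-\lambda a(a-qy)$ to the derivative of $V(\x,r)$. When $\lambda>0$, this is positive for $a$ strictly between $0$ and $qy$. The next theorem shows that the potential $\psi(v)=\int_v^r\rho(\tau)\,\mathrm d\tau\ge0$ of the navigation field compensates for it.

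\begin{theorem}[\textbf{Dissipation}]\label{thm:lyap}
Under Assumptions~\ref{ass:plant} and~\ref{ass:con}, for every tuning, the function
\begin{equation}
\Phi(\x,v)=V(\x,r)+q\,\eta\,\psi(v)
\end{equation}
satisfies $\dot\Phi\le0$ under the policy at every point of $\Ct$. Moreover,
\begin{multline}\label{eq:sos}
-T\dot\Phi=(y\e-T\bxi)^\top Q(y\e-T\bxi)\\
+\lambda(D-a\sigma)^2+E(D+\lambda a^2).
\end{multline}
\end{theorem}
\begin{proof}
Since $\x-\bxi r=\e-\bxi y$, equations \eqref{eq:dyn} and \eqref{eq:chi} give
\[
\tfrac{\mathrm d}{\mathrm dt}V(\x,r)=-D+a\sigma-y(a-2p+q\sigma).
\]
Subtracting $q\eta\rho w$ and using $y-\sigma=\lambda a$, we obtain
\begin{equation}\label{eq:phidot}
-\dot\Phi=D+\lambda a^2-2yp+qT.
\end{equation}
The first term on the right of \eqref{eq:sos} equals $y^2D-2ypT+qT^2$. Its difference from $-T\dot\Phi$ is therefore
\begin{align*}
&T(D+\lambda a^2)-y^2D\\
&\quad=(\sigma^2+\lambda D+E)(D+\lambda a^2)-(\sigma+\lambda a)^2D\\
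&\quad=\lambda(D-a\sigma)^2+E(D+\lambda a^2).
\end{align*}
This proves \eqref{eq:sos}, and hence $\dot\Phi\le0$ when $T>0$.

If $T=0$, then \eqref{eq:T} gives $\sigma=w=0$ and $\lambda D=0$. Either $\lambda=0$, so that $y=0$, or $D=0$, so that $p=0$. In both cases, \eqref{eq:phidot} reduces to $-\dot\Phi=D+\lambda a^2\ge0$.
\end{proof}

\subsection{Convergence}
When $Q$ is singular, the multipliers can be unbounded and the policy can be discontinuous, so the usual invariance principle does not apply directly. Three lemmas prepare a substitute. Let $\dd=\e-\bxi\sigma$, so that $\dot\x=A_\pi\dd$.

\begin{lemma}\label{lem:vanish}
Along any sequence of points of $\Ct$ on which $\dot\Phi\to0$, one has $qw\to0$ and $Q\dd\to0$.
\end{lemma}
\begin{proof}
If $q=0$, then $Q\bxi=0$ and $p=0$, so $\dd^\top Q\dd=D\le-\dot\Phi$ by \eqref{eq:phidot}.

Let $q>0$. It suffices to treat subsequences on which $(\x,v,\sigma,w)$ converges and either $\lambda\to\infty$ or all multipliers converge. In the first case, $D\le T/\lambda\to0$, and hence $p\to0$. Then \eqref{eq:phidot} gives $T\to0$, so $\sigma,w\to0$ and the claim follows.

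In the second case, \eqref{eq:kkt}--\eqref{eq:phidot} hold in the limit with $\dot\Phi=0$. If $T=0$, the end of the preceding proof gives $\sigma=w=D=0$. If $T>0$, then \eqref{eq:sos} gives $yQ\e=TQ\bxi$, so $y^2D=qT^2>0$. The last term of \eqref{eq:sos} now forces $E=0$. Thus $w=0$ and $T=y\sigma$, and dividing by $y$ yields $Q\dd=0$.
\end{proof}

\begin{lemma}\label{lem:geom}
If $v,z\in\sI$ and $\Delta_i(\bxi z,v)=0$, then $c_i\,(z-v)>0$ at the point $(\bxi z,v)$.
\end{lemma}
\begin{proof}
Choose $\oo$ that gives equality in \eqref{eq:touch} at $v$. The function $\Gamma_i-V(\oo,\cdot)$ is maximal at $v$, so $\Gamma_i'(v)=v-\ip{\bxi,\oo}$ and $c_i=z-\ip{\bxi,\oo}$. The condition $\Delta_i=0$ means $\|\oo-\bxi v\|=|z-v|$. Expanding the square,
\[
V(\oo,z)=(z-v)^2-(z-v)\big(\ip{\bxi,\oo}-v\big)=c_i\,(z-v).
\]
By \eqref{eq:touch}, this is at least $\Gamma_i(z)>0$.
\end{proof}

We use the following fact twice.
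\begin{itemize}
\item[(F)] If $\dot\x=A_\pi(\x-\bxi r)$ and $V(\x,r)$ is constant on an open time interval, then $\x=\bxi r$ on that interval.
\end{itemize}
It holds because, along this linear flow, $V(\x,r)$ is analytic in time and tends to zero.

\begin{lemma}\label{lem:compact}
Along a solution with $v(0)\in\sI$, the reference stays in a compact subset of $\sI$.
\end{lemma}
\begin{proof}
Otherwise, there are an endpoint $v_0$ of $\sI$ and times $t_1<t_2<\cdots$ such that $v(t_k)\to v_0$, with $v(t_k)$ strictly between $v_0$ and $r$. Some $\Gamma_i$ vanishes at $v_0$, so $\bxi v_0\in\operatorname{closure}(\sO_i)$. By \eqref{eq:touch}, $\|\e\|\le|v-v_0|$ on $\Ct$. It follows that $\x(t_k)\to\bxi v_0$ and $\|\x(t_k)-\bxi r\|\le|r-v_0|$.

Thus the values of $\Phi$ at the times $t_k$ tend to $\Phi(\bxi v_0,v_0)>0$ without exceeding it, and they are strictly smaller if $q>0$. Since $\Phi$ is nonincreasing, we must have $q=0$, with $\Phi=V(\x,r)$ a positive constant on $[t_1,t_2]$. Then \eqref{eq:phidot} gives $\lambda a=0$, that is, $\sigma=y$, almost everywhere on this interval. This contradicts (F).
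\end{proof}

\begin{theorem}[\textbf{Convergence}]\label{thm:conv}
Let Assumptions~\ref{ass:plant} and~\ref{ass:con} hold, and suppose that $H(\jj\omega)\ne0$ for all $\omega\in\R$. For every tuning, every solution with $v(0)\in\sI$ converges to $(\bxi r,r)$.
\end{theorem}
\begin{proof}
Let $\Omega\subset\Ct$ be the limit set of the solution. It is compact, and its references lie in $\sI$ by Lemma~\ref{lem:compact}. Pick a point of $\Omega$ and times $t_k\to\infty$ along which the solution approaches it. The inputs are bounded, and $\dot\Phi$ is integrable by Theorem~\ref{thm:lyap}. After passing to a subsequence, the signals shifted by $t_k$ therefore have three properties. The curves $(\x,v)$ converge locally uniformly on $\R$ to a curve $(\x^*,v^*)$ in $\Omega$, which passes through the chosen point at time zero. The inputs $(\sigma,w)$ converge weakly in $L^2_{\rm loc}$ to bounded inputs $(\sigma^*,w^*)$ that generate this curve. Finally, $\dot\Phi\to0$ almost everywhere. Stars denote quantities evaluated on the limit curve.

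\emph{Step 1: $\chi^*$ is constant.} From \eqref{eq:chi} and $\x-\bxi r=\dd-\bxi(y-\sigma)$,
\begin{gather*}
\dot\chi=a-p-\bxi^\top Q\dd,\\
\dot\Phi+q\eta\rho w=\tfrac{\mathrm d}{\mathrm dt}V(\x,r)=-\dd^\top Q\dd-(y-\sigma)\dot\chi.
\end{gather*}
By Lemma~\ref{lem:vanish}, the shifted signals satisfy, almost everywhere,
\[
\tfrac{\mathrm d}{\mathrm dt}V(\x,r)\to0,\quad \dot\chi\to a^*-p^*,\quad (y-\sigma)\dot\chi\to0.
\]
By dominated convergence, $V(\x^*,r)$ is constant and $\dot\chi^*=a^*-p^*$, which is continuous. Suppose that $\dot\chi^*\ne0$ on an interval. There $\sigma-y\to0$ almost everywhere, so $\dot\x^*=A_\pi(\x^*-\bxi r)$. Then (F) gives $\x^*=\bxi r$ on the interval, a contradiction. Hence $\chi^*$ equals a constant $z$.

\emph{Step 2: $\x^*$ is an equilibrium.} Let $\mu=v^*+\sigma^*-z$. The function $\x^*-\bxi z$ is bounded on $\R$ and has derivative $A_\pi(\x^*-\bxi z)+\bb\mu$, so
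\[
\x^*(t)-\bxi z=\int_0^\infty e^{A_\pi\tau}\bb\,\mu(t-\tau)\,\mathrm d\tau.
\]
Pairing with $\bxi$ gives $h*\mu=0$, where $h\in L^1(\R)$ is the impulse response of $H$. Wiener's theorem \cite[Ch.~9]{rudin} states that if the Fourier transform of $h\in L^1$ has no zero, then $h*\mu=0$ and $\mu\in L^\infty$ imply $\mu=0$. Therefore $\x^*\equiv\bxi z$ and $\sigma^*=z-v^*$.

\emph{Step 3: $z\in\sI$.} By \eqref{eq:T}, $\eta\rho w\ge\sigma^2-y\sigma$. The right side is convex in $\sigma$, and $y,\rho$ converge locally uniformly, so the inequality passes to the weak limit:
\[
-\eta\tfrac{\mathrm d}{\mathrm dt}\psi(v^*)\ge(z-v^*)(z-r).
\]
If $z\notin\sI$, the right side is bounded below by a positive constant. This is impossible because $\psi\ge0$.

\emph{Step 4: the equilibrium is the target.} Consider a point $(\bxi z,v)$ with $z,v\in\sI$. By \eqref{eq:dyn} and Lemma~\ref{lem:geom}, the pair $\sigma=0$, $w=\epsilon(z-v)$ is strictly feasible for small $\epsilon>0$. By Lemma~\ref{lem:exist}, the policy is continuous at every point of the limit curve. The curve is thus a continuously differentiable closed-loop trajectory. Along it, $\e=\bxi\sigma$, and hence
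\begin{equation}\label{eq:rest}
a=q\sigma,\qquad D=a\sigma,\qquad y=(1+\lambda q)\sigma.
\end{equation}

Now take the chosen point to be a maximizer of $|v-r|$ on $\Omega$, and suppose that $y\ne0$ there. Then $v^*$ has an extremum at time zero, so $w=0$. By \eqref{eq:kkt1}, $\sum_i\lambda_ic_i=-\eta\rho$, so some $i$ has $\lambda_i>0$ and $c_iy<0$. For this $i$, \eqref{eq:kkt2} and \eqref{eq:rest} give $\Delta_i=0$. Lemma~\ref{lem:geom} then gives $c_i\sigma>0$, although $\sigma$ and $y$ have the same sign. This contradiction shows that $v=r$ on all of $\Omega$. At any point of $\Omega$, \eqref{eq:rest} now gives $\sigma=0$, that is, $z=r$.
\end{proof}

\begin{remark}
The nominal pair $(\kappa,\rho)$ is strictly feasible near $(\bxi r,r)$. Under Theorem~\ref{thm:conv}, the filter therefore stops intervening after a finite time.
\end{remark}

\section{Imaginary Zeros and Stalling}\label{sec:stall}
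This section shows that the condition on $H$ cannot be weakened. We first identify the motion that an imaginary zero represents.

\begin{lemma}\label{lem:zero}
Let Assumption~\ref{ass:plant} hold and let $H(\jj\omega)=0$. The signal $\bz(t)=\operatorname{Re}[(\jj\omega I-A_\pi)^{-1}\bb\,e^{\jj\omega t}]$ traces a circle of radius $\nu>0$, in the norm $\|\cdot\|$, in a plane $\mathcal Z$ orthogonal to $\bxi$. Moreover, $Q(\bz-\bxi\cos\omega t)=0$.
\end{lemma}
\begin{proof}
We have $\omega\ne0$ because $H(0)=1$, and $\ip{\bxi,\bz}=0$ because $H(\jj\omega)=0$. With $\dd=\bz-\bxi\cos\omega t$, one has $\dot\bz=A_\pi\dd$ and
\[
\ip{\bz,\dot\bz}=\ip{\dd,\dot\bz}=-\dd^\top Q\dd\le0.
\]
Since $\|\bz\|$ is periodic, it is constant and $Q\dd=0$. A nonzero sinusoid of constant norm traces a circle centered at the origin.
\end{proof}

\begin{theorem}[\textbf{Stalling}]\label{thm:stall}
Let $(A,\bb,K,P)$ be as in Assumption~\ref{ass:plant}, and suppose that $H(\jj\omega)=0$ for some $\omega\in\R$. There are constraints satisfying Assumption~\ref{ass:con} and a target $r\ge3$, with $0\in\sI$, such that the following hold.
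\begin{enumerate}
\item If $q=0$, there is a nonempty open set of initial conditions, with $\Delta>0$ and $v\in\sI$, from which every solution under every tuning satisfies $\|\x(t)-\bxi r\|\ge r-1$ for all $t\ge0$.
\item If $q>0$, then for all $\alpha$ and $\rho$ and all sufficiently small $\eta$, there is a nonconstant periodic solution with $v\equiv0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $0<\chi_1<\chi_2<1$ such that $m_1\triangleq\sqrt{1-\chi_1^2}/\nu$ satisfies $\chi_1-m_1\ge\frac12$. Define the unit vectors
\[
\oo_1=\bz(0)/\nu,\qquad \oo_2=\chi_2\bxi+\sqrt{1-\chi_2^2}\;\oo_1.
\]
For $i=1,2$, let $\sO_i=\{\x\mid\|\x-(1+\epsilon)\oo_i\|<\epsilon\}$, with $\epsilon>0$ so small that the closures miss the line $\R\bxi$. The thresholds $\Gamma_i(v)=\frac12(\|\bxi v-(1+\epsilon)\oo_i\|-\epsilon)^2$ are smooth and positive, with $\Gamma_i(0)=\frac12$ and $\Gamma_i'(0)=-\ip{\bxi,\oo_i}$. Choose $r\ge3$ such that
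\begin{equation}\label{eq:r}
r\|\bb\|^2>\max_{\|\x\|\le1}|\ip{\bb,A_\pi\x}|.
\end{equation}
Let the remaining $\sO_i$ be the half-spaces outside a box that contains $\{\|\x\|\le r+1\}$. Then $[0,r]\subset\sI$ and $\Gamma_i(0)>\frac12$ for $i>2$.

We begin with statement 1. Here $Q\bxi=0$ and $\ip{\bb,\bxi}=0$, so $\dot\chi=a=\ip{\bb,\x}$. Write the dynamics as $\dot\x=A_\pi\x+\bb(v+\sigma)$. We make three observations.

\emph{(i) On $\Ct$, $0\le\chi\le\chi_2$ implies $\|\x\|\le1$.} By \eqref{eq:touch}, $V(\x,v)\le V(\oo_i,v)$, which reads $\|\x\|^2\le1+2v(\chi-\ip{\bxi,\oo_i})$. Use $i=1$ if $v\le0$ and $i=2$ if $v>0$.

\emph{(ii) If $\|\x\|\le1$ and $a\le0$, then $\dot a>0$.} By \eqref{eq:kkt1}, $v+\sigma=r-\lambda a\ge r$, and \eqref{eq:r} applies.

\emph{(iii) Forward motion stores energy.} Let $\Pi$ be the orthogonal projection onto $\mathcal Z$ for $\ip{\cdot,\cdot}$, and let
\[
W=\tfrac12\chi^2+\tfrac12\|\Pi\x\|^2\le\tfrac12\|\x\|^2.
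\]
At a given time, write $\Pi\x=m\bz(\tau)$ with $m=\|\Pi\x\|/\nu$, and evaluate $\bz$ and $\dot\bz$ at $\tau$. Lemma~\ref{lem:zero} gives $Q\bz=0$. Also $A_\pi\bz=\dot\bz-\bb\cos\omega\tau$, so $\ip{\bb,\bz}=-\ip{A_\pi\bxi,\bz}=\ip{\bxi,A_\pi\bz}=0$. Since $\ip{\dot\bz,\x}=m\ip{\dot\bz,\bz}=0$, it follows that
\[
\ip{\bz,\dot\x}=\ip{\bz,A_\pi\x}=-\ip{A_\pi\bz,\x}=a\cos\omega\tau.
\]
Hence $\dot W=a(\chi+m\cos\omega\tau)$. If $\|\x\|\le1$, $\chi\ge\chi_1$ and $a\ge0$, then $m\le m_1$ and $\dot W\ge\dot\chi/2$.

Consider the initial conditions with $\Delta>0$, $v\in\sI$, and
\[
a>0,\qquad \chi_1<\chi<\chi_2,\qquad \chi+1-2W<\chi_2.
\]
They form an open set. To obtain a member, take $v=0$ and a unit vector in $\R\bxi+\mathcal Z$ with $\chi\in(\chi_1,\chi_2)$, shrink it slightly, and add a small positive multiple of $\bb$. As long as $\chi\in(\chi_1,\chi_2)$, observation (i) gives $\|\x\|\le1$, (ii) gives $a\ge0$, and (iii) gives
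\[
\chi(0)\le\chi(t)\le\chi(0)+1-2W(0)<\chi_2.
\]
So $\chi$ never leaves this interval, and $\|\x\|\le1$ for all time.

For statement 2, consider
\[
\x=\chi_1\bxi+m_1\bz(t),\quad \sigma=\chi_1+m_1\cos\omega t,\quad v=w=0.
\]
This satisfies \eqref{eq:dyn}, with $\|\x\|=1$ and $\frac12\le\sigma<2$. Thus $\Delta_1=\Delta_2=0$, and the other margins are positive. Lemma~\ref{lem:zero} gives $Q(\e-\bxi\sigma)=0$, so $p=q\sigma$ and $D=q\sigma^2$. Since $\dot\chi=0$, \eqref{eq:chi} gives $a=q\sigma$. Therefore $(\sigma,0)$ is feasible, and the first two constraints are active, with $c_1=\chi_1>0$ and $c_2=\chi_1-\chi_2<0$.

Set $\lambda=(r-\sigma)/(q\sigma)\ge1/(2q)$. If $2q\eta\rho(0)\le\chi_2-\chi_1$, then $-\eta\rho(0)/\lambda\in[c_2,c_1]$. We can thus split $\lambda=\lambda_1+\lambda_2$, with $\lambda_1,\lambda_2\ge0$, so that \eqref{eq:kkt} holds. The pair $(\sigma,0)$ is the minimizer at all times.
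\end{proof}

\begin{remark}
In statement 1, the system could make room in its margin by moving backward while the internal oscillation is damped out. The filter never does so. Whenever $\dot\chi\le0$, pushing forward does not reduce any margin, so the forward push of the nominal controller is let through.
\end{remark}

\section{Summary of the Convergence Criterion}\label{sec:sum}
Theorems~\ref{thm:conv} and~\ref{thm:stall} combine into a test on the plant, the controller and the Lyapunov function alone.

\begin{corollary}[\textbf{Exact criterion}]\label{cor:iff}
For $(A,\bb,K,P)$ as in Assumption~\ref{ass:plant}, the following are equivalent.
\begin{enumerate}
\item For all constraints satisfying Assumption~\ref{ass:con}, all targets with $\min_i\Gamma_i(r)>0$, and all tunings, every solution with $v(0)\in\sI$ converges to $(\bxi r,r)$.
\item The function $H$ in \eqref{eq:H} has no zero on the imaginary axis.
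\end{enumerate}
Both hold if $Q\succ0$, and both hold if $n\le2$.
\end{corollary}
\begin{proof}
The equivalence follows from the two theorems, with Lemma~\ref{lem:exist} providing solutions in statement 1 of Theorem~\ref{thm:stall}. By Lemma~\ref{lem:zero}, an imaginary zero produces a nonzero vector in the kernel of $Q$ and a plane orthogonal to $\bxi$.
\end{proof}

In this setting, a design that fails the test can be repaired by an arbitrarily small change of $P$. It suffices to add a positive multiple of a strict Lyapunov matrix for $A_\pi$ and recompute the thresholds, provided they remain continuously differentiable, as they do for polytopes. When $q=0$, no change of tuning has the same effect.

\section{Examples}\label{sec:ex}
The first example carries the stall over to a nonlinear system. The other two mark the limits of Theorem~\ref{thm:conv}. In all three, the ERG converges from the same initial conditions whenever $v(0)\in\sI$, by Remark~\ref{rem:erg}. No claim relies on simulation.

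\subsection{Overhead Crane}
The crane of \cite[Section VI-B]{fn} has gantry position $x$ and cable angle $\theta$. With $\ell=L\dot\theta+\dot x\cos\theta$, its equations are equivalent to
\begin{subequations}
\begin{align}
(m_c+m_p\sin^2\theta)\ddot x&=u+m_p\sin\theta\,(g\cos\theta+L\dot\theta^2),\label{eq:cart}\\
\dot\ell&=-(g+\dot x\dot\theta)\sin\theta.
\end{align}
\end{subequations}
The swing energy $S=\frac12m_p\ell^2+m_pgL(1-\cos\theta)$ satisfies
\begin{equation}\label{eq:swing}
\dot S=-\dot x\,m_p\sin\theta\,(g\cos\theta+\ell\dot\theta).
\end{equation}
The design in \cite{fn} uses $\pi=-k_p(x-v)-k_d\dot x$ and, for $|\theta|<180^\circ$,
\[
V=\tfrac12(m_c+m_p\sin^2\theta)\dot x^2+S+\tfrac12k_p(x-v)^2.
\]
Its linearization has $q=0$, and $H$ vanishes at $\pm\jj\sqrt{g/L}$.

We keep the values $m_c=1$, $g=9.81$, $k_p=2$, $k_d=0.1$, $r=1$ and the bounds $|x|\le1.2$, $|u|\le4$, $|\theta|\le20^\circ$ of \cite{fn}, in SI units. We change the cable length to $L=10$, the payload mass to $m_p=0.1$, and the payload position limit to $p_{\max}=5$. The thresholds of \cite{fn} for the right wall and for the angle become
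\[
\Gamma_2(v)=(1.2-v)|1.2-v|,\qquad \Gamma_4=9.81(1-\cos20^\circ).
\]
Here $\Gamma_4=0.5916\ldots$, and the two coincide at $v_c=1.2-\sqrt{\Gamma_4}=0.4308\ldots$. The other four thresholds exceed $0.79$ at $v_c$. Let $W=S+(x-v_c)^2$.

\begin{proposition}\label{prop:crane}
Let $\kappa$ be either $\pi(\cdot,1)$ or the nominal controller $10(1-x)-4\dot x$ of \cite{fn}. The initial conditions with
\[
\Delta>0,\quad \dot x>0,\quad 0.70<x<0.72,\quad W>\Gamma_4-0.005
\]
form a nonempty open set. For every tuning, every solution from this set satisfies $x(t)<0.77$ and $S(t)>0.47$ for all $t\ge0$.
\end{proposition}
\begin{proof}
For a member of the set, take $v=v_c$, $x=0.71$, $\theta=0$, a small $\dot x>0$, and $\ell$ such that $V$ is slightly below $\Gamma_4$.

On $\Ct$ we have $V\le\Gamma_4$, so $|\theta|\le20^\circ$, $|\ell|\le3.45$, $|\dot x|\le1.09$ and $L|\dot\theta|\le4.54$. Both $L\dot\theta^2$ and $|\ell\dot\theta|$ are thus at most $2.07$. The term added to $u$ in \eqref{eq:cart} and the factor of $\dot x$ in \eqref{eq:swing} are therefore smaller than $0.41$ in magnitude. We now repeat the three observations of Theorem~\ref{thm:stall} for $0.70\le x\le0.78$.

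First, $W\le V(\x,v_c)\le\Gamma_4$. If $v\le v_c$, this follows from $V(\x,v_c)\le V(\x,v)$. If $v>v_c$, the difference $(x-v_c)^2-(x-v)^2$ is increasing in $x$, so
\[
V(\x,v_c)\le\Gamma_2(v)+(1.2-v_c)^2-(1.2-v)^2\le\Gamma_4.
\]

Second, $\dot x\le0$ implies $\ddot x>0$. The coefficient of $u$ in every $\dot\Delta_i$ is $-\dot x$, so raising $u$ preserves the barrier inequalities. The minimizer thus has $u\ge\min\{\kappa,4\}\ge0.44$, and \eqref{eq:cart} applies.

Third, if $\dot x\ge0$, then $\dot W\ge\big(2(x-v_c)-0.41\big)\dot x\ge0.1\dot x$.

As long as $0.70<x<0.78$, it follows that $\dot x\ge0$ and $x(t)-x(0)\le10(\Gamma_4-W(0))<0.05$. Hence $x$ remains in $[x(0),0.77)$ and $W$ is nondecreasing. Finally, $S\ge W(0)-(0.77-v_c)^2>0.47$.
\end{proof}

The gantry stays more than $23$ cm short of the target, and the payload retains the energy of a $17^\circ$ swing. This does not contradict the simulation in \cite{fn}, which uses other parameter values.

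\subsection{An Oscillator with Bounded Input}
Consider $\ddot x=-x+0.009\dot x+u$ with $|u|\le1$, and let
\[
\pi=v-0.01\dot x,\quad P=I,\quad r=0.99,\quad \rho(v)=r-v,
\]
with $\kappa=\pi(\cdot,r)$. Here $H(s)=1/(s^2+0.001s+1)$ has no zeros. The input bounds induce the thresholds $\Gamma_\pm(v)=5000(1\mp v)|1\mp v|$. The safe set is $\Ct=\{|\e|\le100(1-|v|)\}$, and $\sI=(-1,1)$. Let $R^2=(x-1)^2+\dot x^2$.

\begin{proposition}
If $\eta\le1$ and $\alpha(c)\ge c$ for all $c\ge0$, then every solution with $R(0)\ge34$ satisfies $R(t)>20$ for all $t\ge0$.
\end{proposition}
\begin{proof}
The optimality conditions are \eqref{eq:kkt}, except that $u$ is now $\kappa-\lambda\dot x$ clipped to $[-1,1]$. We first bound $\lambda\dot x$ when $20\le R\le48$, in which case $0<|\e|\le50$. On $\Ct$,
\[
c_+\le-99|\e|,\qquad c_-\ge99|\e|,\qquad c_--c_+=20000.
\]
Suppose that both barrier inequalities are active, and take the convex combination of them that eliminates $w$. Both weights are at least $99|\e|/20000$, and $\max\Delta_\pm\ge5000-1250$. This gives $a\sigma-D>18|\e|$, whereas $a\sigma\le2|\e|$. So at most one multiplier is positive. Comparison with $(\pi,0)$ gives $\eta(w-\rho)^2\le8$, and hence $|\lambda\dot x|\le\eta|w-\rho|/99<0.03$.

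Let $F=0.009\dot x+u-1$. For $20\le R\le48$, we obtain
\[
F\le0.009\dot x\ \text{ if }\dot x<0,\quad F\ge-0.001\dot x-0.04\ \text{ if }\dot x>0,
\]
and $|F|\le0.009R+2$. Write $x-1=R\cos\varphi$ and $\dot x=-R\sin\varphi$. Then $\dot R=-F\sin\varphi$ and $\dot\varphi=1-F\cos\varphi/R\in[0.89,1.11]$, so $|\mathrm dR/\mathrm d\varphi|\le2.75|\sin\varphi|$.

A full turn that starts at $R=34$ therefore stays in $23\le R\le45$. Over the angles with $\dot x<0$, $R$ gains at least $0.009\cdot20\cdot1.57/1.11>0.25$. Over the other angles, it loses at most $(0.048\cdot1.58+0.08)/0.89<0.18$. The turn thus ends with $R>34$. If $R$ ever reached $20$, applying this at the last earlier time with $R=34$ would give a contradiction.
\end{proof}

\subsection{A Planar System with Two Inputs}
Let $\dot\x=B\bm u$ with $\sU=\R^2$, $\sX=[-5,15]\times[-5,5]$ and $\bar x(v)=[v;0]$. With $\e=\x-\bar x(v)$, let $\pi=B^{-1}A_\pi\e$ and $V=\frac12|\e|^2$, where
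\[
B=\mat{1&4\\1&3},\qquad A_\pi=\mat{-1&3\\-3&-1}.
\]
This Lyapunov function is strict. The thresholds are $\Gamma_1=25/2$, $\Gamma_2=\frac12(v+5)|v+5|$ and $\Gamma_3=\frac12(15-v)|15-v|$. Take $r=5$, $\rho(v)=r-v$ and $\kappa=\pi(\cdot,r)$.

\begin{proposition}
For every $\eta\in(0,12)$ and every linear $\alpha(c)=\alpha_0c$ with $\alpha_0>0$, the point $\x=[-3;4]$, $v=0$ is a locally exponentially stable equilibrium of the closed loop.
\end{proposition}
\begin{proof}
At this point, $\Delta_1=\Delta_2=0<\Delta_3$, $\kappa=[20;0]$, $B^\top\e=[1;0]$, $c_1=-3$ and $c_2=2$. The optimality conditions $\bm u=\kappa-\lambda B^\top\e$ and $\eta(w-\rho)=\sum_i\lambda_ic_i$ hold with $\bm u=0$, $w=0$, $\lambda_1=8+\eta$ and $\lambda_2=12-\eta$. Both multipliers are positive, and the two constraint gradients with respect to $(\bm u,w)$ are independent. Near the point, the policy is therefore smooth, with $\dot\Delta_i=-\alpha_0\Delta_i$ for $i=1,2$. Since the differentials of $\Delta_1$ and $\Delta_2$ are independent, this gives two eigenvalues equal to $-\alpha_0$.

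The third eigenvalue $\gamma$ belongs to the invariant curve $v=0$, $|\x|=5$, on which $\dot\x=A_\pi(\x-[5;0])-\lambda BB^\top\x$. Differentiating along the tangent $[4;3]$ gives
\[
\gamma\mat{4\\3}=\mat{5\\-15}-20\mat{107\\82}-\lambda'\mat{1\\1},
\]
where $\lambda'$ is the derivative of $\lambda$ in that direction. Subtracting the rows yields $\gamma=-480$.
\end{proof}

\section{Conclusion}\label{sec:end}
For single-input linear systems without input bounds, with a DSM built from a quadratic Lyapunov function of the nominal controller, the guarantee of \cite{fn} extends to convergence for all constraints and tunings exactly when $H$ has no imaginary zero. The energy function of a crane violates this condition, and the resulting stall can persist under every tuning. Input bounds or a second input can also prevent convergence, even for planar systems and arbitrarily small weights $\eta$.

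We have not characterized convergence when the constraints are required to be convex, when $V$ is not a Lyapunov function for the nominal controller, or when the DSM is trajectory-based.

\end{document}
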